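# Every Monotone or Structured Circuit with Long-Range Memory Is Hard to Condition on LL(1) Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained decoding can be guided by a tractable surrogate that estimates how likely a prefix is to be completed grammatically. For context-free constraints, existing methods use a hidden Markov model. At polynomial size, such a model carries only $O(\log n)$ bits from a prefix to its continuation. Other circuits carry $\Omega(n)$ bits and still handle regular constraints exactly, which makes them a natural upgrade. We prove that this memory makes context-free constraints hard.

Take any family of distributions over $n$ tokens computed by polynomial-size smooth and decomposable circuits that are either monotone, or structured with arbitrary complex weights. Let $I$ be the largest mutual information between a prefix and its continuation. If $I\ge n^\delta$, then no polynomial-time algorithm approximates the probability of a given LL(1) grammar within a factor $2^{I^{1-\varepsilon}}$, or samples within total variation distance $0.99$ of the constrained distribution, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. If only $I/\log n\to\infty$, sampling and polynomial-factor approximation remain hard unless Clique is non-uniformly fixed-parameter tractable. Hidden Markov models show that this threshold is sharp. The hardness holds for each surrogate separately, as the reduction chooses only the grammar.

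## 1 Introduction

Programs, queries and tool calls must follow a grammar. To sample them from a language model without distortion, a decoder has to weigh each candidate token by the probability that the rest of the output will be grammatical. Tractable constrained decoding (Zhang et al., 2023; 2024) reads this *membership probability* from a surrogate $p$, and samples the next token $a$ in proportion to

$$p_{\mathsf{LLM}}(a\mid x_{0:t})\cdot p\big(x\in \mathsf L(G)\mid x_{0:t}\,a\big). \tag{1}$$

The surrogate is distilled once, and the grammar $G$ is supplied at inference time. CTRL-CFG (Anonymous, 2027) implements this scheme for LL(1) grammars with a hidden Markov model (HMM). Its authors report modest gains on some tasks and single out surrogate quality as a direction for further work.

One weakness of the HMM is its memory. With $h$ states, it passes at most $\log h$ bits from a prefix to its continuation. Nested brackets need more, and in natural text this information appears to grow as a power of the length (Chen et al., 2025). Tractable models with more memory exist, including probabilistic grammars, latent trees, tree tensor networks and general probabilistic circuits.

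Known hardness results do not settle whether one of these can replace the HMM. They show that multiplying two circuits is hard when the reduction constructs *both* circuits (Vergari et al., 2021). A practitioner needs only one good surrogate, can preprocess it offline, and is content with approximate answers. We show that **for monotone or structured circuits, long-range memory alone makes LL(1) constraints hard, even approximately.**

The proof finds communication channels inside the given surrogate and uses a grammar to connect them into an instance of Clique (Section 4). It assumes nothing further about the parameters, and nothing about how the decoding algorithm works. Under standard non-uniform assumptions, it excludes every such family of polynomial size whose memory grows faster than $\log n$. HMMs reach every constant multiple of $\log n$ (Section 3).

## 2 Preliminaries

**Notation.** Sequences $x=x_{0:n}$ range over $\Sigma^n$, and logarithms are base 2. For a set $U$ of positions, $x_U$ is the restriction of $x$ and $p(x_U)$ is its marginal probability. We write $[N]=\{1,\dots,N\}$, and $w^R$ for the reversal of $w$. The membership probability of a grammar is $p(G)=\sum_{x\in\mathsf L(G)\cap\Sigma^n}p(x)$, and $p(\cdot\mid G)$ is the constrained distribution.

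**Grammars.** We use only a special case of LL(1). A grammar is LL(1) if it has no empty rules and, whenever a nonterminal has several rules, they begin with distinct tokens. All our grammars generate sequences of length exactly $n$, so we omit the end-of-sequence token.

**Definition 1 (Circuit).** *A circuit is a rooted acyclic graph of gates, each depending on a non-empty set of positions called its scope. An input gate is a function of one token. A sum gate is a weighted sum of children with equal scopes. A product gate multiplies two children with disjoint scopes. The size is the number of gates and edges.*

- *The circuit is* monotone *if all weights and input functions are nonnegative.*
- *It is* structured *if one binary tree over the positions, its* vtree, *determines how every product gate splits its scope. Weights and input functions may then be complex.*

These are the usual smooth and decomposable circuits (Choi et al., 2020). Monotone circuits cover sum-product networks and probabilistic context-free grammars at a fixed length. Structured circuits cover weighted automata, tree tensor networks and their squares (Loconte et al., 2024). Scopes need not be intervals.

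A *parse tree* of a circuit starts at the root, keeps one child of each sum gate, and keeps both children of each product gate. Its scopes form a vtree. The circuit's value is the sum of the values of its parse trees.

**Definition 2 (Memory).** *The memory of a distribution $p$ on $\Sigma^n$ is*

$$I(p)=\max_{0\le t\le n}\ \mathbb E_{x\sim p}\log\frac{p(x)}{p(x_{0:t})\,p(x_{t:n})}.$$

This is the predictive information of Bialek et al. (2001) at the best cut. It equals the log-loss that $p$ saves on its own continuations by reading the prefix.

## 3 Surrogates with Logarithmic Memory

The existing methods rest on the following result.

**Theorem 1 (Marzouk & de la Higuera, 2022).** *Given an HMM $p$, an unambiguous grammar $G$ and a length $n$ in unary, $p(G)$ can be computed with polynomially many arithmetic operations.*

The latent state at position $t$ separates the past from the future, so an HMM with $h$ states has $I(p)\le\log h$. Conversely, for any constant $c$, an HMM with polynomially many states can emit $\lceil c\log n\rceil$ random bits and then repeat them. Memory of order $\log n$ is therefore compatible with exact inference for all LL(1) grammars.

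Regular constraints impose no such limit. The uniform distribution on binary sequences $ww^R$ has memory $n/2$. It comes from a probabilistic grammar, so it can be intersected with any deterministic finite automaton in polynomial time (Bar-Hillel et al., 1961).

## 4 Hardness Beyond Logarithmic Memory

Our main theorem takes the surrogate as given and encodes a graph in the grammar alone.

**Theorem 2 (Hardness for each surrogate).** *There is an absolute constant $C$ with the following property. Let $p$ be a distribution on $\Sigma^n$ computed by a monotone or structured circuit of size $s$. Let $N\ge\max(s,n,|\Sigma|,2)$ and $\kappa\ge2$ be integers with*

$$I(p)\ge C\kappa^{16}\log N,$$

*and put $\Gamma=I(p)/(2^{15}\kappa^{12})$. Then there are a number $\theta\ge N^{-9n}$ and an advice string of length at most $N^C$, both depending only on $p$, $N$ and $\kappa$. Given the advice and any graph $H$ on $N$ vertices, one can construct in time $N^C$ an LL(1) grammar $G_H$ over $\Sigma$ such that:*

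1. *If $H$ has no $\kappa$-clique, then $p(G_H)\le2^{-\Gamma}\theta$.*
2. *If $H$ has a $\kappa$-clique, then $p(G_H)\ge\theta$. Moreover, a $\kappa$-clique can be read off a sample of $p(\cdot\mid G_H)$ in time $N^C$, with probability at least $1-2^{-\Gamma}$.*

To state the consequences, fix distributions $p_n$ on $\Sigma^n$. An *efficient algorithm* receives $n$ and an LL(1) grammar $G$, and runs in time polynomial in $n$ and $|G|$. It may use randomness and polynomially many bits of advice about $p_n$, which allows for unlimited offline preprocessing.

It is an *$r$-estimator* if it returns $p_n(G)$ within a factor $r$ with probability at least $2/3$. It is a *weak sampler* if its output is within total variation distance $0.99$ of $p_n(\cdot\mid G)$ whenever $p_n(G)>0$.

**Theorem 3.** *Let the $p_n$ be computed by monotone or structured circuits of polynomial size.*

1. *Suppose $I(p_n)\ge n^\delta$ for some $\delta>0$ and all large $n$. If there is an efficient weak sampler, or an efficient $2^{I(p_n)^{1-\varepsilon}}$-estimator for some $0<\varepsilon<1$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*
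2. *Suppose $I(p_n)/\log n\to\infty$. If there is an efficient weak sampler or an efficient $n^{O(1)}$-estimator, then $\kappa$-Clique on $v$ vertices has Boolean circuits of size $f(\kappa)\,v^{c}$, for some function $f$ and constant $c$.*

The second conclusion is the non-uniform version of $\mathsf{FPT}=\mathsf{W[1]}$. When the surrogate equals the language model, Equation 1 samples from $p_n(\cdot\mid G)$, so the theorem applies to the decoder itself.

### 4.1 Wirings

A stack can compare a word with its mirror image, but it cannot check two overlapping systems of such comparisons. We let the grammar check one system in the past and another in the future. The surrogate then forces both to concern the same word.

**Definition 3 (Wiring).** *A wiring with $k$ wires and $N$ values consists of:*

- *a cut $t$;*
- *position sets $A_1,\dots,A_k$ lying in pairwise disjoint intervals of $[0,t)$, and sets $B_1,\dots,B_k$ lying in pairwise disjoint intervals of $[t,n)$;*
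- *fixed tokens at some of the other positions;*
- *for each $j$, pairwise disjoint lists $\mathcal A_{j,1},\dots,\mathcal A_{j,N}\subseteq\Sigma^{A_j}$ and pairwise disjoint lists $\mathcal B_{j,1},\dots,\mathcal B_{j,N}\subseteq\Sigma^{B_j}$.*

*For $m,m'\in[N]^k$, let $E(m,m')$ be the event that $x$ has the fixed tokens, and that $x_{A_j}\in\mathcal A_{j,m_j}$ and $x_{B_j}\in\mathcal B_{j,m'_j}$ for all $j$. Put $\theta=\min_m p(E(m,m))$. The wiring has* gap $\Gamma$ *if*

$$p\Big(\bigcup_{m\ne m'}E(m,m')\Big)\le2^{-\Gamma}\theta .$$

Thus every correct transmission is far more likely than all incorrect ones together. The main work is to show that memory always yields such wires.

**Theorem 4 (Memory yields wires).** *There is an absolute constant $C_0$ with the following property. Let $p$ be a distribution on $\Sigma^n$ computed by a monotone or structured circuit of size $s$, and let $N\ge\max(s,n,|\Sigma|,2)$. If $I(p)\ge C_0K^4\log N$ for an integer $K\ge1$, then $p$ has a wiring with at least $K/2$ wires, $N$ values, lists of size at most $N^{C_0}$, gap $I(p)/(64K^3)$, and $\theta\ge N^{-9n}$.*

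The proof in Appendix B.2 has three parts.

**Splitting.** We attribute the information in a sampled sequence to its individual positions. We then cut the circuit into $K$ pieces with large shares. The pieces are independent up to a factor $N^{O(K)}$, so most of each share connects the past and future of that same piece.

**Separating.** The pieces may be interleaved arbitrarily, which a small grammar cannot follow. The chain rule lets us shrink each piece to two intervals of its own, by fixing its earlier tokens and marginalizing its later ones.

**Coding.** Signed weights can cancel, so combining samples from different pieces may give probability zero. We therefore represent each value by a list of samples. After at most half of the pieces are fixed, a second-moment argument shows that short lists suffice. Their size has an exponent independent of $K$, which is what gives the sharp threshold in Theorem 3.

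## 5 Related Work

**Tractable surrogates.** Zhang et al. (2023; 2024) introduced HMM guidance. It has since been extended to LL(1) grammars (Anonymous, 2027), deterministic pushdown automata (Scribner et al., 2026) and nondeterministic finite automata (Sun & Meel, 2026). Dang et al. (2026) use it for sequential Monte Carlo proposals. Zhang et al. (2025) multiply grammars with HMMs in polynomial time, and with contiguous structured circuits of logarithmic depth in quasi-polynomial time. Theorem 3 is a converse to these algorithms.

**Hardness of inference.** Worst-case hardness is known for products of circuits (Vergari et al., 2021), intersections of non-recursive grammars (Nederhof & Satta, 2004), and membership probabilities of ambiguous grammars (Amarilli et al., 2025). Closest in spirit are Grohe (2007) and Chandrasekaran et al. (2008), who derive hardness for whole classes of structures from unbounded treewidth. Their reductions choose the relations or potentials placed on the structure. Ours cannot choose any parameter of the surrogate.

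**Borrowed techniques.** Encoding a computation in two shifted mirror languages is classical (Baker & Book, 1974; see also Amarilli et al., 2025). Lemma 2 is the barycentric spanner argument (Awerbuch & Kleinberg, 2008). Fixing a maximal overweight set of coordinates follows Göös et al. (2016). Our second-moment step follows the covering argument of El Gamal & van der Meulen (1981).

## 6 Examples

**Nested brackets.** Let $p$ be uniform on balanced sequences over two bracket types. It has a monotone chart circuit of size $O(n^3)$. The stack at the midpoint is determined by either half and has entropy $\Omega(\sqrt n)$. Hence $I(p)=\Omega(\sqrt n)$, and Theorem 3(1) applies. Odd lengths are handled by padding.

**Shallow trees.** Let $\ell=\lfloor\log n\rfloor$. Emit $\ell$ random blocks of $\ell$ bits, repeat the blocks in reverse order, and pad. This distribution has a contiguous structured circuit of polynomial size and depth $O(\log n)$, and its memory is $\ell^2$. Under the assumption of Theorem 3(2), the quasi-polynomial bound of Zhang et al. (2025) cannot be made polynomial, even for approximate marginalization.

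**Rank is not the obstruction.** For $u,v\in\{0,1\}^{n/2}$, let $p(uv^R)\propto2+(-1)^{\langle u,v\rangle}$. This has a monotone structured circuit of size $O(n)$. Its matrix at the midpoint has rank at least $2^{n/2}-1$, so it has no small weighted automaton. Yet it is easy to sample under any LL(1) constraint: draw a uniform grammatical sequence and accept it with probability $1$ or $1/3$. Theorem 3 would therefore fail with log-rank in place of memory.

## 7 Limitations

The reduction is non-uniform, and its exponents are not optimized. The hard grammars depend on the surrogate and can have exponentially small probability. Our results do not exclude efficient inference for one fixed grammar, or for constraints that share the surrogate's bracket structure. They also do not cover circuits that are both signed and unstructured.

Large memory is sufficient for hardness but not necessary. A surrogate can hide a hard component behind a very unlikely first token, which a grammar can then force.

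## 8 Conclusion

Polynomial-size HMMs support every LL(1) constraint and have logarithmic memory. Unless Clique is non-uniformly fixed-parameter tractable, no polynomial-size family of monotone or structured circuits with superlogarithmic memory supports them all, even approximately. Guidance with more memory must therefore leave these circuit classes, restrict the grammars, or give up worst-case accuracy. Fitting a separate guide to each grammar (Özgü et al., 2026) is one such route.

## A Grammar Construction

**Lemma 1.** *Given a wiring with $k\ge4\kappa^4$ wires and $N$ values, and a simple graph $H$ on $[N]$, one can construct in polynomial time an LL(1) grammar $G_H$ with*

$$\mathsf L(G_H)=\bigcup_{m\in\mathcal L,\ m'\in\mathcal R}E(m,m')$$

*for certain sets $\mathcal L,\mathcal R\subseteq[N]^k$. These sets intersect exactly when $H$ has a $\kappa$-clique, and every element of their intersection lists one at $\kappa$ known coordinates.*

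*Proof.* Any sequence of $r^2$ distinct numbers has a monotone subsequence of length $r$ (Erdős & Szekeres, 1935). We can therefore select $2\kappa^2$ wires whose sets $B_j$ occur in the same order as their sets $A_j$, or in the opposite order. Both $\mathcal L$ and $\mathcal R$ give every other wire the value 1.

**Two mirror languages.** Read the selected wires in the order of the $A_j$. Let $\mathcal L$ and $\mathcal R$ consist, respectively, of the words

$$y_1y_1^R\;y_2y_2^R\cdots y_\kappa y_\kappa^R\qquad\text{and}\qquad w_0\;w_1w_1^R\cdots w_{\kappa-1}w_{\kappa-1}^R\;w_\kappa,$$

where all $y_i,w_i\in[N]^\kappa$. In $\mathcal L$ we also require the $i$th letter of $y_i$ to be adjacent in $H$ to every later letter of $y_i$.

A common word has $y_i^R=w_i$ and $w_i^R=y_{i+1}$ for $1\le i<\kappa$. So all the $y_i$ are equal, and they list a clique. Conversely, every clique gives a common word. The second pattern is closed under reversal, so it has the same form when read in the order of the $B_j$.

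**A grammar over values.** The block $y_iy_i^R$ is generated from $X_{i,1,\bot}$ by the rules

$$X_{i,j,d}\to e\;X_{i,j+1,d'}\;Z_{i,j,e},\qquad Z_{i,j,e}\to e\qquad(j\in[\kappa],\ e\in[N]).$$

Here $d'=e$ if $j=i$, and $d'=d$ otherwise. For $j>i$ the first rule is present only if $e$ is adjacent to $d$. The symbol $X_{i,\kappa+1,d'}$ is omitted.

The mirror blocks of $\mathcal R$ use fresh copies of these rules without the adjacency test. Each letter of $w_0$ and $w_\kappa$ gets a fresh nonterminal with one rule per value. A single start rule concatenates all the blocks. Every other nonterminal begins at a fixed letter position, and its rules begin with distinct values.

**A grammar over tokens.** Partition $[0,n)$ into $4\kappa^2$ consecutive slots, each containing exactly one selected interval and splitting no interval of the wiring. For each slot, build an acyclic deterministic automaton that checks the fixed tokens and the unselected wires, and outputs the value of the selected wire on its last transition. It stores the position, that value, and one node of a trie of list entries. One trie node suffices because the intervals are disjoint. The automaton thus has polynomial size, and its output is unique because the lists are disjoint.

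Replace each non-start nonterminal $X$ by pairs $(X,z)$, where $z$ is a state of the automaton for the slot in which $X$ begins. A non-final transition from $z$ to $z'$ on token $a$ gives the rule $(X,z)\to a\,(X,z')$. A final transition on $a$ with output $e$ gives $(X,z)\to a\,\gamma$ if $X\to e\,\gamma$ was a rule. Nonterminals in $\gamma$ and in the start rule are paired with their initial states.

Alternatives begin with distinct tokens and no rule is empty. The grammar is therefore LL(1), and it generates the stated language. □

## B Proofs

### B.1 Two auxiliary lemmas

**Lemma 2.** *If a finite set of distributions spans a space of dimension $r$, there is a distribution $\alpha$ such that every member is pointwise at most $r\alpha$.*

*Proof.* Fix coordinates on the span, and choose $r$ members whose determinant has the largest absolute value. By Cramer's rule, each member is a combination of these with coefficients in $[-1,1]$. It is thus at most their sum. Let $\alpha$ be their average. □

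**Lemma 3.** *Let $M>0$, and let $f_1,\dots,f_K$ assign real weights to the points of an interval. Suppose every weight is at most $M$ and every $f_j$ has total at least $2KM$. Then there are pairwise disjoint intervals $a_1,\dots,a_K$ with $f_j(a_j)\ge M$ for all $j$.*

*Proof.* For each $j$, scan from the left and close an interval as soon as its $f_j$-weight reaches $M$. Each closed interval has weight below $2M$, so at least $K$ intervals are closed.

Now run $K$ rounds. In round $r$, pick the unserved $j$ whose $r$th interval ends first, and let $a_j$ be that interval. For every index that remains unserved, all intervals after its $r$th lie to the right of $a_j$. □

### B.2 Proof of Theorem 4

Write $I=I(p)$, fix a cut $t$ attaining it, and put $P=[0,t)$ and $F=[t,n)$. Set

$$\tau=\frac{I}{4K},\qquad M=\frac{I}{32K^3}=\frac{\tau}{8K^2}.$$

Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. By choosing $C_0$ last, we may assume that $M$ exceeds any required constant multiple of $K\log N$. Also $K\le n\le N$, because $I\le n\log N$.

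A *measure* is a nonnegative function on sequences, and *discarding* a sequence sets its mass to zero. Conditionals on null events are defined as arbitrary distributions.

**Step 1: good sequences.** Let $\iota(x)=\log\frac{p(x)}{p(x_P)p(x_F)}$ and $\sigma(x)=-\log p(x_P)$. Then $\iota\le\sigma$. Since $\Pr[\sigma>n\log|\Sigma|+r]\le2^{-r}$ for all $r\ge0$, we have $\mathbb E\sigma^2\le(n\log|\Sigma|+3)^2\le N^6$. By Cauchy–Schwarz,

$$1=\mathbb E[\iota-I+1]\le\mathbb E\big[\sigma\cdot\mathbf 1_{\iota\ge I-1}\big]\le N^3\sqrt{\Pr[\iota\ge I-1]}.$$

Call $x$ *good* if $\iota(x)\ge I-1$ and $p(x_i\mid x_{0:i})\ge N^{-9}$ for all $i$. The second condition fails with probability at most $n|\Sigma|N^{-9}\le N^{-7}$. So the good sequences have total mass at least $N^{-7}$, and each has probability at least $N^{-9n}$.

Give position $i\in P$ the weight

$$\omega_i(x)=\log\frac{p(x_i\mid x_{0:i},x_F)}{p(x_i\mid x_{0:i})},$$

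and give positions in $F$ weight zero. For good $x$, the weights sum to $\iota(x)\ge2K\tau$, and each is at most $9\log N\le\tau$.

**Step 2: cutting the circuit.** Draw $x\sim p$ together with a vtree. For a structured circuit this is its own vtree. For a monotone circuit, draw a parse tree in proportion to its value on $x$, and take the vtree of that parse tree.

If $x$ is good, repeat the following for $j=1,\dots,K$. Choose a lowest vtree node whose uncovered positions have total weight at least $\tau$, call these positions $U_j$, and mark them covered. Each $U_j$ has weight at most $2\tau$, so the root is eligible in every round. Let $U_0$ be the positions that remain.

Record the chosen nodes or, in the monotone case, the product or input gates of the parse tree at those nodes. There are at most $s^K$ possible records, so one occurs with probability at least $N^{-K-7}$. Fix it, which also fixes $U_0,\dots,U_K$. Let $Q(x)$ be the probability of drawing the good sequence $x$ and obtaining this record. We claim that there are distributions $\alpha_j$ on $\Sigma^{U_j}$ with

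$$Q(x)\le p(x),\qquad Q(x)\le N^K\prod_{j=0}^K\alpha_j(x_{U_j}). \tag{2}$$

The first inequality is immediate. For the second we distinguish the two kinds of circuit.

*Monotone circuits.* $Q(x)$ is at most the total value on $x$ of the parse trees containing all recorded gates. Cut these trees just above each recorded gate. The nesting of the gates is determined by their scopes, and the resulting parts can be chosen independently. The total value therefore factorizes over $U_0,\dots,U_K$ into nonnegative functions. Its sum over $x$ is at most 1, so normalizing the factors gives (2).

*Structured circuits.* Every parse tree contains exactly one product or input gate with the scope $V$ of a given vtree node. Grouping parse trees by this gate shows that the matrix $p(x_V,x_{[0,n)\setminus V})$ has rank at most $s$. As the matrix is real, this also holds over the reals.

Put $V_j=U_{j+1}\cup\dots\cup U_K\cup U_0$. The $j$th chosen node contains $U_j$ and is disjoint from $V_j$. Summing rows and columns shows that the matrix $p(x_{U_j},x_{V_j})$ has rank at most $s$. By Lemma 2, $p(x_{U_j}\mid x_{V_j})\le s\,\alpha_j(x_{U_j})$ on the support of $p$, for some distribution $\alpha_j$. The chain rule gives (2), with $\alpha_0$ the marginal of $p$ on $U_0$.

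**Step 3: each piece has its own memory.** For $j\in[K]$, write $U_j^-=U_j\cap P$ and $U_j^+=U_j\cap F$, and put

$$e_j(x)=\prod_{i\in U_j^-}p(x_i\mid x_{0:i}),\qquad e'_j(x)=\prod_{i\in U_j^-}p(x_i\mid x_{0:i},x_F).$$

On the support of $Q$ we have $e'_j/e_j\ge2^\tau$. Summing over that support,

$$\sum_xQ(x)\frac{\alpha_j(x_{U_j^-})}{e_j(x)}\le1,\qquad\sum_xQ(x)\frac{e'_j(x)}{\alpha_j(x_{U_j^-}\mid x_{U_j^+})}\le N^K. \tag{3}$$

For the first bound, use $Q\le p$. The summand is then at most $\alpha_j(x_{U_j^-})\prod_{i\notin U_j^-}p(x_i\mid x_{0:i})$, which is a distribution. For the second, (2) bounds the summand by $N^Ke'_j(x)\,\alpha_j(x_{U_j^+})\prod_{l\ne j}\alpha_l(x_{U_l})$. With the other tokens fixed, $e'_j$ sums to 1 over $x_{U_j^-}$, and the remaining factors form a distribution.

For $0\le i\le t\le i'\le n$, define

$$\varphi_j(i,i')=-\log\alpha_j\big(x_{U_j\cap([0,i)\cup[t,i'))}\big).$$

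This function depends on $x$ and is nondecreasing in both arguments. Discard $x$ if, for some $j$, a ratio in (3) exceeds $2^\Delta$, or $\varphi_j$ increases by more than $\Delta$ in a unit step of one argument.

Any given step exceeds $\Delta$ with $\alpha_j$-probability at most $|\Sigma|2^{-\Delta}$. By (2), (3) and Markov's inequality, the discarded mass is at most

$$K\big(1+N^K+2(n+1)^2|\Sigma|N^K\big)2^{-\Delta}.$$

For a suitable $\Delta=O(K\log N)$, this is at most half of $N^{-K-7}$. We may assume $\Delta\le M$. Every remaining $x$ satisfies

$$\log\frac{\alpha_j(x_{U_j^-}\mid x_{U_j^+})}{\alpha_j(x_{U_j^-})}\ge\tau-2\Delta\ge4K^2M\qquad(j\in[K]). \tag{4}$$

**Step 4: separating the pieces.** Fix a remaining $x$. For intervals $a=[i_1,i_2)\subseteq P$ and $b=[i'_1,i'_2)\subseteq F$, put

$$\iota_j(a,b)=\varphi_j(i_2,i'_1)+\varphi_j(i_1,i'_2)-\varphi_j(i_2,i'_2)-\varphi_j(i_1,i'_1).$$

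This is additive when either interval is split, and it is at most $\Delta$ when either interval is a single position. Moreover, $\iota_j(P,F)$ is the left side of (4).

Lemma 3, with $2KM$ in place of $M$, gives disjoint intervals $a_j\subseteq P$ with $\iota_j(a_j,F)\ge2KM$. A second application gives disjoint intervals $b_j\subseteq F$ with $\iota_j(a_j,b_j)\ge M$.

Set $A_j=U_j\cap a_j$ and $B_j=U_j\cap b_j$, and write $u_j=x_{A_j}$ and $v_j=x_{B_j}$. Let $c_j$ consist of the tokens of $U_j^-$ before $a_j$ and the tokens of $U_j^+$ before $b_j$. Then

$$\iota_j(a_j,b_j)=\log\frac{\alpha_j(u_j,v_j\mid c_j)}{\alpha_j(u_j\mid c_j)\,\alpha_j(v_j\mid c_j)}.$$

Let $h_j$, $h'_j$ and $h''_j$ be the integer parts of $-\log\alpha_j(u_j,v_j\mid c_j)$, $-\log\alpha_j(u_j\mid c_j)$ and $-\log\alpha_j(v_j\mid c_j)$. They lie in $[0,n\Delta]$ and satisfy

$$h'_j+h''_j\ge h_j+M-2. \tag{5}$$

There are only $N^{O(K)}$ choices for all these intervals and integers. Keep the sequences with the heaviest choice and discard the others. The resulting measure, still called $Q$, satisfies (2) and has mass $\mu\ge N^{-O(K)}$.

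**Step 5: fixing tokens.** Write $c=(c_j)_{j\in[K]}$, $Y_j=(u_j,v_j)$ and $Y=(Y_j)_{j\in[K]}$. Marginalize all other positions, and put $\alpha(c)=\prod_j\alpha_j(c_j)$. By averaging, some $c$ has

$$Q(c)\ge\mu\,\frac{p(c)+\alpha(c)}2>0.$$

Fix this $c$. Define $\bar p=p(\cdot\mid c)$, $q_0=Q(c,\cdot)/Q(c)$, $\beta_j=\alpha_j(\cdot\mid c_j)$ and $\beta=\prod_j\beta_j$. With $\Lambda=2N^K/\mu\le N^{O(K)}$, inequality (2) gives

$$q_0\le\Lambda\bar p,\qquad q_0\le\Lambda\beta .$$

Call a pair $(u,v)$ *regular for $j$* if $-\log\beta_j(u,v)$, $-\log\beta_j(u)$ and $-\log\beta_j(v)$ have integer parts $h_j$, $h'_j$ and $h''_j$. On the support of $q_0$, every $Y_j$ is regular for $j$.

Discard every $Y$ with $q_0(Y)<\beta(Y)/4$. Also discard every $Y$ with $q_0(Y_S)<2^{-K-2}\bar p(Y_S)$ for some $S\subseteq[K]$. Both tests refer to the original $q_0$, and each removes mass at most $1/4$. Let $q$ be the renormalized remainder, so that $q\le2\Lambda\beta$. Writing $h_S=\sum_{j\in S}h_j$, every $Y$ in the support of $q$ satisfies

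$$\bar p(Y)\ge\frac{2^{-h_{[K]}-K}}{4\Lambda},\qquad\bar p(Y_S)\le2^{K+2}\Lambda\,2^{-h_S}\quad\text{for all }S\subseteq[K]. \tag{6}$$

Put $\lambda=(2\Lambda)^{2/K}\le N^{O(1)}$. Choose an inclusion-maximal $S\subseteq[K]$ for which some value $y_S$ has $q(y_S)\ge\lambda^{|S|}\beta(y_S)>0$. The empty set qualifies, and $q\le2\Lambda\beta$ forces $|S|\le K/2$. Fix such a $y_S$, and put $J=[K]\setminus S$ and $q'=q(\cdot\mid y_S)$. By maximality,

$$q'(y_T)\le\lambda^{|T|}\beta(y_T)\qquad\text{for all }T\subseteq J\text{ and all }y_T. \tag{7}$$

The wires are the indices in $J$. The fixed tokens are $c$ and $y_S$.

**Step 6: drawing the lists.** Let $g=\lceil2K\lambda\rceil$ and $\rho=K\lceil\log N\rceil+2$. For each $j\in J$ and $d\in[N]$, draw $\rho$ batches of $g$ pairs from $\beta_j$, all independently. For each regular pair $(u,v)$ drawn, put $u$ in $\mathcal A_{j,d}$ and $v$ in $\mathcal B_{j,d}$. Each wire uses $R=Ng\rho\le N^{O(1)}$ draws in total.

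*Correct transmissions.* Fix $m\in[N]^J$ and a batch number. Consider the $g^{|J|}$ tuples formed by taking, for each $j\in J$, one pair from that batch of $(j,m_j)$. Let $Z$ be the average of $q'/\beta$ over these tuples. Then $\mathbb EZ=1$.

If two tuples use the same draws exactly on $T\subseteq J$, the expected product of their terms is $\sum_{y_T}q'(y_T)^2/\beta(y_T)$. By (7), this is at most $\lambda^{|T|}$. Such pairs of tuples form a fraction at most $g^{-|T|}$ of all pairs. Hence

$$\mathbb EZ^2\le(1+\lambda/g)^{|J|}\le\exp(1/2)<2,$$

and $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2>1/2$.

The batches are independent, and $N^K2^{-\rho}\le1/4$. So with probability at least $3/4$, every $m$ has a tuple in the support of $q'$. We call it a *witness* for $m$. Its pairs are regular, so they appear in the lists. The event specified by the witness and the fixed tokens lies in $E(m,m)$. By (6), its probability is at least

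$$\theta_0=p(c)\,\frac{2^{-h_{[K]}-K}}{4\Lambda}.$$

This event also contains a good sequence, so its probability is at least $N^{-9n}$.

*Incorrect transmissions.* Any sequence in $\bigcup_{m\ne m'}E(m,m')$ takes each $u_j$ from some regular draw $l_j$ and each $v_j$ from some regular draw $l'_j$, with $l_j\ne l'_j$ for at least one $j$. Fix one of the at most $R^{2K}$ such choices of draw indices.

For a given pair $(u,v)$, consider the probability that the draws chosen for wire $j$ are regular and produce $(u,v)$. If $l_j=l'_j$, it is at most $2^{-h_j}$. Otherwise it is at most $2^{-h'_j-h''_j}\le2^{-h_j-M+2}$, by (5). Different wires are independent, so any given $Y_J$ is produced with probability at most $2^{-h_J-M+2}$.

Multiply this by $p(c)\,\bar p(y_S,Y_J)$, and sum over $Y_J$ and the choices of indices. The second inequality of (6) gives

$$\mathbb E\,p\Big(\bigcup_{m\ne m'}E(m,m')\Big)\le R^{2K}\,2^{-h_J-M+2}\,p(c)\,\bar p(y_S)\le N^{O(K)}2^{-M}\theta_0 .$$

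For large $C_0$, the right side is at most $\frac12 2^{-M/2}\theta_0$. By Markov's inequality, with probability at least $1/2$ the incorrect transmissions have total mass at most $2^{-M/2}\theta_0$. Fix lists for which this holds and every $m$ has a witness.

*Disjointness.* Delete every entry that occurs in two lists at the same end of a wire. No witness uses such an entry. Otherwise its whole event, of mass at least $\theta_0$, would lie in some $E(m,m')$ with $m\ne m'$. The deletion therefore keeps all witnesses and can only shrink the incorrect transmissions.

We obtain a wiring with $|J|\ge K/2$ wires, lists of size $N^{O(1)}$, $\theta\ge\max(\theta_0,N^{-9n})$, and gap $M/2=I/(64K^3)$. □

### B.3 Proof of Theorem 2

Apply Theorem 4 with $K=8\kappa^4$. Its hypothesis holds once $C\ge2^{12}C_0$. The wiring has at least $4\kappa^4$ wires and gap $I(p)/(2^{15}\kappa^{12})=\Gamma$. Its description has length $N^{O(1)}$ and serves as the advice. Let $G_H$ be the grammar of Lemma 1.

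If $H$ has no $\kappa$-clique, then $\mathsf L(G_H)$ consists of incorrect transmissions, and $p(G_H)\le2^{-\Gamma}\theta$.

Otherwise $\mathsf L(G_H)$ contains some $E(m,m)$, so $p(G_H)\ge\theta$. Incorrect transmissions then have conditional probability at most $2^{-\Gamma}$. From any other sample, looking up $x_{A_j}$ in the lists recovers an element of $\mathcal L\cap\mathcal R$, and hence a clique. □

### B.4 Proof of Theorem 3

We may take $C\ge2^{15}$, so that $\Gamma\ge16$ whenever Theorem 2 applies. Fix a polynomial $N(n)$ bounding $n$, $|\Sigma|$ and the circuit size. Given a graph on $v\le n$ vertices and $2\le\kappa\le v$, pad the graph with isolated vertices to size $N(n)$.

Suppose $n$ satisfies the hypothesis of Theorem 2.

- A weak sampler finds an existing clique with probability at least $0.01-2^{-16}$. Its output can be verified, so repetition decides the instance.
- An $r$-estimator decides the instance if $\Gamma>2\log r+2$. We compare its output with a power of two within a factor 2 of $2^{-\Gamma/2}\theta$. Since $\theta\ge N^{-9n}$, this threshold fits in the advice.

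In both cases, amplifying and then fixing the random bits gives a Boolean circuit of size $n^{O(1)}$, with an exponent independent of $\kappa$. It remains to choose $n$.

For (1), take $n=v^b$ for a large constant $b$ depending on $\delta$ and $\varepsilon$. Since $\kappa\le v$ and $I(p_n)\ge v^{b\delta}$, all large $v$ satisfy both $I(p_n)\ge C\kappa^{16}\log N$ and $\Gamma>2I(p_n)^{1-\varepsilon}+2$. So Clique has polynomial-size circuits, and $\mathsf{NP}\subseteq\mathsf{P/poly}$.

For (2), both $\log N$ and $\log r$ are $O(\log n)$. Since $I(p_n)/\log n\to\infty$, both conditions hold for all $n$ beyond some $n_0(\kappa)$. Taking $n=\max(v,n_0(\kappa))$ gives circuits of size $f(\kappa)\,v^c$. □
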